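# The worst-case error of a Krylov subspace method for Fréchet derivatives of matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case error in exact arithmetic of the modified Arnoldi method of Kressner and Oehme for $L_f(A,E)\mathbf b$, the Fréchet derivative of a matrix function applied to a vector. The data are a compact convex set $K$, not a single point, that contains the numerical range of $A$ and near which $f$ is analytic, the singular values of $E$, and the errors of best polynomial approximation of $f'$ on $K$. As a consequence, the factor $\|E\|_F$ in the known bound can be replaced by a constant times $\|E\|_2(1+\log(\|E\|_F/\|E\|_2))$. If the approximation errors are bounded by a geometric sequence, it can be replaced after $k$ steps by a rate-dependent constant times the mean of the $k-1$ largest singular values. The matching lower bound holds for every such $K$, every $k\ge2$, and every approximation taken from the same subspace.

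## 1 Introduction

Sensitivity analysis and parameter fitting for a large matrix function $f(A)$ lead to the vector $L_f(A,E)\mathbf b$, where $L_f(A,E)$ is the Fréchet derivative in direction $E\in\mathbb C^{n\times n}$. This vector is the upper half of
$$f(\mathcal A)\begin{bmatrix}0\\ \mathbf b\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A&E\\0&A\end{bmatrix}.$$
Kressner and Oehme [10] approximate it by an Arnoldi method that keeps the block triangular form of $\mathcal A$. Let $\mathbf x_k$ be their approximation from a Krylov subspace of order $k\ge2$. Let $K$ be a compact convex set containing the numerical range $W(A)$, and let $f$ be analytic near $K$. We write $\|\cdot\|_K$ for the supremum norm, $\Pi_m$ for the polynomials of degree at most $m$, and
$$\ell=k-1,\qquad \varepsilon_m=\min_{q\in\Pi_{m-1}}\|f'-q\|_K .$$
Their main result for general $A$ [10, Theorem 2.2] is
$$\|L_f(A,E)\mathbf b-\mathbf x_k\|_2\le 2(1+\sqrt2)^2\,\|\mathbf b\|_2\,\|E\|_F\,\varepsilon_\ell. \tag{1}$$
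The factor $\|E\|_F$ can be as large as $\sqrt n\,\|E\|_2$, and it is of this order when $E$ is, for example, a discrete Laplacian. Three lines of existing work bear on (1).

**Smaller spectral constants.** The bound rests on results such as [6], which derive from the Crouzeix–Palencia theorem [7]. Crouzeix's conjecture has since been proved by Jin [9] and by Lorist and Schwenninger [12], and its matrix-valued version in [14]. Inserting [14] into the argument of [6] lowers the constant in (1) to $8$, but the factor $\|E\|_F$ remains.

**Larger sets.** Cauchy's formula gives bounds in terms of $\|E\|_2$. So does an enclosure of $W(\mathcal A)$, as in [11, Proposition 5.1]. Both require information on $f$ outside $K$.

**Operator Lipschitz estimates.** Even for Hermitian $A$, no dimension-free bound $\|L_f(A,E)\|_2\le C\|f'\|_K\|E\|_2$ holds, as is known from the work of Farforovskaya [8]. For unitary or Hermitian operators, Peller [16] obtained a bound under a Besov condition on $f$, Nazarov and Peller [13] obtained one in terms of $\sum_i\sigma_i(E)/i$, and Aleksandrov and Peller [1] studied the logarithmic losses. These works do not treat Krylov approximations or general numerical ranges.

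In this work, we find the quantity that governs the error. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $E$, continued by zeros, and let
$$\bar\sigma(x)=\frac1x\int_0^x\sigma_{\lceil t\rceil}\,dt\qquad(x>0)$$
be the mean of the $x$ largest ones. Define
$$\mathcal B_k(\sigma,\varepsilon)=\max_{1\le d\le\ell}\bar\sigma(\ell/d)\,\varepsilon_{\ell+d-1}+\sum_{j\ge1}\sigma_{2^j}\,\varepsilon_{2^j\ell}, \tag{2}$$
where $d$ runs over integers, and assume that $K$ is not a single point. Theorem 2.7 shows that the error is at most $C\|\mathbf b\|_2\,\mathcal B_k(\sigma,\varepsilon)$ with an absolute constant $C$. Theorem 3.1 shows that this is attained in the worst case, up to an absolute constant, for every $K$, every $k$, and all nonincreasing bounds prescribed for $\sigma$ and $\varepsilon$.

We have not computed $C$. Proposition 2.2 gives two simpler bounds with explicit constants, one of which is (1) with the constant $4$.

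**Example 1.1.** Let $\|\mathbf b\|_2=1$, $\|E\|_2\le1$ and $\operatorname{rank}E\le r$. The two theorems give the last column below, with constants that depend only on $\vartheta\in(0,1)$ or $\alpha>0$.

| Assumption on $f'$ | Order of the bound (1) | Order of the worst-case error |
|---|---|---|
| $\varepsilon_m\le\vartheta^m$ | $\sqrt r\,\vartheta^\ell$ | $\min\{1,r/\ell\}\,\vartheta^\ell$ |
| $\varepsilon_m\le m^{-\alpha}$ | $\sqrt r\,\ell^{-\alpha}$ | $\ell^{-\alpha}$ |
| $\varepsilon_\ell\le1$ | $\sqrt r$ | $1+\log r$ |

In the first row, the gain is a factor of order $\sqrt n$ for directions of full rank $n\ge\ell$, and of order $k$ for directions of rank one.

## 2 Krylov subspace approximation to $L_f(A,E)\mathbf b$

### 2.1 Preliminaries

Throughout, $K$ is compact, convex and not a single point. We write $x\lesssim y$ if $x\le Cy$ with an absolute constant $C$. Circles carry normalized arc length, and $M_p(y,\rho)$ is the $L^p$ mean of $y$ on $|u|=\rho$.

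For $g=f'$, let $D_g(A_1,A_2,G)$ be the $(1,2)$ block of $f\left(\begin{bmatrix}A_1&G\\0&A_2\end{bmatrix}\right)$. If $f$ is a polynomial, this block is obtained from the divided difference
$$f[x,y]=\int_0^1g(tx+(1-t)y)\,dt$$
by letting $x$ and $y$ act on $G$ as left multiplication by $A_1$ and right multiplication by $A_2$.

Let $U$ and $V$ be orthonormal bases of $\{L_p(A,E)\mathbf b:p\in\Pi_\ell\}$ and $\{p(A)\mathbf b:p\in\Pi_\ell\}$. Algorithm 1 of [10] returns
$$\mathbf x_k=U\,D_{f'}(U^*AU,V^*AV,U^*EV)\,V^*\mathbf b,$$
which is exact for $f\in\Pi_\ell$ by [10, Lemma 2.1].

We recall some facts on Faber polynomials [17, 18]. Let $\psi$ map $|w|>1$ conformally onto $\mathbb C\setminus K$, with $\psi(\infty)=\infty$ and $\psi'(\infty)=\operatorname{cap}K$. It extends continuously to $|w|=1$. With $u=1/w$, put
$$H(u;z)=\frac{w\psi'(w)}{\psi(w)-z}=\sum_{m\ge0}F_m(z)u^m,\qquad \kappa(u)=1+\frac{w\psi''(w)}{\psi'(w)}=\sum_{m\ge0}\kappa_mu^m .$$
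Then $F_0=\kappa_0=1$ and $F_m(\psi(w))=w^m+O(1/w)$. Direct differentiation gives
$$u\,\partial_uH+\kappa H=H^2. \tag{3}$$

A function $g$ analytic near $K$ has a uniformly convergent expansion $g=\sum a_mF_m$. If $g$ is analytic on and inside the level curve $\psi(|w|=R)$, $R\ge1$, then $R^ma_m$ is the $m$th Fourier coefficient of $g(\psi(Re^{i\theta}))$. The Bernstein–Walsh inequality states that $|q(\psi(w))|\le|w|^N\|q\|_K$ for $q\in\Pi_N$. Hence, for $q=\sum a_mF_m\in\Pi_N$, for $y=\sum y_mu^m$ analytic in the unit disk, and for $0<\rho<1$,
$$\Big|\sum a_m\rho^my_m\Big|\le\|q\|_KM_1(y,\rho),\qquad \Big|\sum a_my_m\Big|\le\rho^{-N}\|q\|_KM_1(y,\rho). \tag{4}$$

Since $K$ is convex, $\operatorname{Re}\kappa>0$ and the level curves are convex, with outer normal $w\psi'(w)$. If $W(B)\subset K$, it follows that $H(u;B)^{-1}$ has positive definite Hermitian part. So does $H(u;B)$, and we call this Hermitian part $P(u)$. By Herglotz's theorem,
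$$H(u;B)=\int_{|\zeta|=1}\frac{\zeta+u}{\zeta-u}\,d\mathsf M(\zeta)$$
for a positive semidefinite measure $\mathsf M$ of total mass $I$. Thus $P$ has mean $I$ on each circle. With $\rho=|u|$ and $Q_\rho=(1+\rho)/(1-\rho)$, we also get
$$\|F_m(B)\|_2\le2,\qquad \|H\|_2\le Q_\rho,\qquad M_2(H\mathbf x,\rho),\ M_2(H^*\mathbf x,\rho)\le Q_\rho^{1/2}\|\mathbf x\|_2, \tag{5}$$
$$|\mathbf x^*(\partial_uH)\mathbf y|\le\frac{2}{1-\rho^2}(\mathbf x^*P\mathbf x)^{1/2}(\mathbf y^*P\mathbf y)^{1/2}. \tag{6}$$
The first bound in (5) is due to Beckermann [2], and the last follows from it by Parseval's identity.

The same estimates hold for every scalar function with positive real part and value $1$ at $0$. In particular, $|\kappa_m|\le2$ and $M_2(\kappa,\rho)\le Q_\rho^{1/2}$, and Harnack's inequality gives $\operatorname{Re}\kappa\ge1/Q_\rho$. Note that $Q_\rho\le1+2/t$ for $\rho=e^{-t}$.

### 2.2 The error functional

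We call $\Phi(g)=\mathbf c^*D_g(A_1,A_2,G)\mathbf b$ an *elementary functional with direction $G$* if $W(A_1),W(A_2)\subset K$ and $\|\mathbf b\|_2,\|\mathbf c\|_2\le1$. With it we associate
$$\lambda(u)=\sum_{m\ge0}\Phi(F_m)u^m,\qquad h(u)=\mathbf c^*H(u;A_1)\,G\,H(u;A_2)\mathbf b .$$
The differential equation in the next lemma is the basis of both the upper and the lower bound.

**Lemma 2.1.** *Every elementary functional satisfies*
$$|\Phi(g)|\le2\|G\|_F\|g\|_K, \tag{7}$$
$$u\lambda'+\kappa\lambda=h, \tag{8}$$
$$M_1(h,\rho)\le Q_\rho\|G\|_2,\qquad M_1(u\lambda',\rho)\le5Q_\rho\|G\|_2. \tag{9}$$

*Proof.* We use the observation, recalled in [6], that a function of a Kronecker sum costs only one spectral constant. We have $\operatorname{vec}D_g=\int_0^1g(B_t)\,dt\ \operatorname{vec}G$ with $B_t=t\,I\otimes A_1+(1-t)A_2^T\otimes I$. This is clear for polynomials and extends by Runge's theorem. By convexity, $W(B_t)\subset K$. The inequality $\|g(B)\|_2\le2\|g\|_{W(B)}$ of [9, 12] gives (7).

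Next, $\lambda(u)=\Phi(H(u;\cdot))$. The function $H(u;z)^2$ is the $z$-derivative of $(w\psi'(w))^2/(\psi(w)-z)$. The formula for the inverse of a block triangular matrix therefore gives $\Phi(H(u;\cdot)^2)=h(u)$. Applying $\Phi$ to (3) proves (8).

Let $\|G\|_2=1$. From (5) we obtain $M_1(h,\rho)\le Q_\rho$ and $M_2(h,\rho)\le Q_\rho^{3/2}$. On a ray $u=te^{i\theta}$, equation (8) yields
$$t\,\partial_t|\lambda|\le|h|-|\lambda|/Q_t,\qquad\text{that is,}\qquad \partial_t\frac{t|\lambda|}{(1+t)^2}\le\frac{|h|}{(1+t)^2}. \tag{10}$$
By Minkowski's inequality,
$$M_2(\lambda,\rho)\le\frac4\rho\int_0^\rho\frac{Q_t^{3/2}}{(1+t)^2}\,dt=\frac4\rho\,(Q_\rho^{1/2}-1)\le4Q_\rho^{1/2}.$$
Hence $M_1(u\lambda',\rho)\le M_1(h,\rho)+M_2(\kappa,\rho)M_2(\lambda,\rho)\le5Q_\rho$. ∎

The preprints [9, 12] enter only through the constant $2$ in (7). Using [7] instead replaces it by $1+\sqrt2$, which affects only the constant $4$ in Proposition 2.2.

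For the rest of this section, we assume $E\ne0$ and fix unit vectors $\mathbf b$ and $\mathbf c$. The *error functional* is
$$\Lambda(f')=\mathbf c^*\big(L_f(A,E)\mathbf b-\mathbf x_k\big).$$
It is the difference of two elementary functionals with directions $E$ and $U^*EV$, and $\sigma_i(U^*EV)\le\sigma_i$. From now on, $\lambda$ and $h$ denote the corresponding differences, which again satisfy (8).

Since $\Lambda$ vanishes on $\Pi_{\ell-1}$, both $\lambda$ and $h$ are $O(u^\ell)$. This implies
$$M_1(\lambda,\rho)\le\ell^{-1}M_1(h,\rho)\le\ell^{-2}M_1(uh',\rho). \tag{11}$$
Indeed, (10) gives $M_1(\lambda,\rho)\le\int_0^\rho M_1(h,t)\,dt/t$, and $M_1(h,t)\le(t/\rho)^\ell M_1(h,\rho)$ because $h/u^\ell$ is analytic. The second inequality follows in the same way from $t\,\partial_t|h|\le|uh'|$.

We can already give two explicit bounds. The second is a counterpart of the Beckermann–Reichel bound for $f(A)\mathbf b$ [3].

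**Proposition 2.2.** *Let $W(A)\subset K$, let $f'=\sum a_mF_m$ be analytic near $K$, and let $k\ge2$. Then*
$$\|L_f(A,E)\mathbf b-\mathbf x_k\|_2\le\|\mathbf b\|_2\min\Big\{4\|E\|_F\,\varepsilon_\ell,\ \ 24\|E\|_2\sum_{m\ge\ell}|a_m|\Big\}.$$

*Proof.* For the first bound, apply (7) to $f'-q$ with $q\in\Pi_{\ell-1}$.

For the second, let $\|E\|_2=1$. By (5), the Taylor coefficients of $h$ satisfy $|h_j|\le8j$ for $j\ge1$. The finite sections of the Toeplitz matrix of $\kappa$ have positive semidefinite Hermitian part. Thus (8) gives
$$\sum_{j=\ell}^mj|\lambda_j|^2\le\sum_{j=\ell}^m8j|\lambda_j|.$$
Because $x(x-8)\ge8(x-8)$, it follows that $\sum_{j=\ell}^mj(|\lambda_j|-8)\le0$ for all $m$. Summation by parts yields $\sum_{j=\ell}^m|\lambda_j|\le8(m-\ell+1)$. Comparing coefficients in (8), we find $(m+1)|\lambda_m|\le8m+16(m-\ell)$. Hence $|\Lambda(F_m)|\le24$. ∎

To obtain the sharp bound, we estimate
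$$\Lambda_N=\max\{|\Lambda(q)|:q\in\Pi_N,\ \|q\|_K\le1\}.$$

### 2.3 Polynomials of degree less than $2\ell$

For a function $y$ on a circle, let $y^\downarrow$ be the decreasing rearrangement of its Euclidean norm on $(0,1)$. Let $T$ multiply the Fourier coefficients of negative, zero and positive index by $0$, $1$ and $2$. On vector-valued functions, $T$ is self-adjoint, bounded on $L^2$ and of weak type $(1,1)$, with constants independent of the dimension [4]. It therefore satisfies Calderón's inequality [5],
$$(Tv)^\downarrow(t)\lesssim\int_0^1\frac{v^\downarrow(s)}{\max\{s,t\}}\,ds. \tag{12}$$

We recall the argument. Write $v=v_1+v_2$, where $v_1$ is the restriction to a set of measure $t$ on which $\|v\|_2$ is largest. The weak type bound handles $(Tv_1)^\downarrow(t/2)$. By duality, $(Tv_2)^\downarrow(t/2)\le\frac2t\int v_2^\downarrow(T\chi)^\downarrow$ for some $\chi$ that is bounded by $1$ and supported on a set of measure $t/2$. Finally, $(T\chi)^\downarrow(s)\lesssim\min\{\sqrt{t/s},t/s\}$ and $v_2^\downarrow(s)\le v^\downarrow(\max\{s,t\})$.

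**Lemma 2.3.** *There is a function $\phi\ge0$ on $(0,1)$ such that*
$$\Lambda_{\ell+d-1}\lesssim\int_0^1\min\{1,sd\}^{3/2}\phi(s)\,ds\quad(1\le d\le\ell),\qquad \int_0^1\frac{\phi(s)}{\bar\sigma(\ell s)}\,ds\lesssim1.$$

*Proof.* The function $Z(u)=\ell^{-2}u^{1-\ell}h'(u)$ is analytic in the unit disk. Let $\phi=Z^\downarrow$, taken on the circle $|u|=\rho_0=e^{-1/\ell}$.

*First inequality.* Put $\rho=\rho_0e^{-1/d}$. By (4) and (11),
$$\Lambda_{\ell+d-1}\le\rho^{1-d}M_1(Z,\rho)\le e^2M_1(Z,\rho).$$
Since $|Z|^{1/3}$ is subharmonic, its values on $|u|=\rho$ are bounded by the Poisson integral of its values on $|u|=\rho_0$. The Poisson kernel is at most $3d$, so the cube of its $L^3$ norm is at most $9d^2$. We split off a set of measure $1/d$ on which $|Z|$ is largest and apply Young's inequality to both parts:
$$M_1(Z,\rho)\lesssim d^2\Big(\int_0^{1/d}\phi^{1/3}\Big)^3+\int_{1/d}^1\phi .$$
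By Hölder's inequality, the cube is at most
$$\Big(\int_0^{1/d}s^{-3/4}ds\Big)^2\int_0^{1/d}s^{3/2}\phi(s)\,ds=16\,d^{-1/2}\int_0^{1/d}s^{3/2}\phi(s)\,ds.$$
This proves the first inequality.

*Second inequality.* Factor both directions using their singular value decompositions, giving each factor the square roots of the singular values. Since $W(B^T)=W(B)$, this yields $h=y_1^Ty_2-y_3^Ty_4$, where
$$y_\nu(u)=Y_\nu^*H(u;B_\nu)\mathbf b_\nu,\qquad W(B_\nu)\subset K,\quad \|\mathbf b_\nu\|_2\le1,\quad \sigma_i(Y_\nu)^2\le\sigma_i .$$
Stack the four vectors $y_\nu$ into one vector $y$. Let $P_\nu$ be the Hermitian part of $H(u;B_\nu)$, and define on $|u|=\rho_0$
$$\alpha=\sum_\nu\mathbf b_\nu^*P_\nu\mathbf b_\nu,\qquad\gamma=\sum_\nu\|Y_\nu^*P_\nu Y_\nu\|_2,\qquad\Gamma(s)=\int_0^s\gamma^\downarrow .$$
The mean of $\alpha$ is at most $4$. For $\tau\ge0$, we have
$$\|Y_\nu^*P_\nu Y_\nu\|_2\le3\ell\tau+\operatorname{trace}\big(P_\nu(Y_\nu Y_\nu^*-\tau I)_+\big).$$
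Its integral over a set of measure $s$ is at most $3\ell s\tau+\sum_i(\sigma_i-\tau)_+$. The choice $\tau=\sigma_{\lceil\ell s\rceil}$ gives
$$\Gamma(s)\le12\,\ell s\,\bar\sigma(\ell s). \tag{13}$$

By (6), $\|y'\|_2\lesssim\ell\sqrt{\alpha\gamma}$. Since $|h'|\le\|y'\|_2\|y\|_2$, we get $|Z|\lesssim\ell^{-1}\sqrt{\alpha\gamma}\,\|y\|_2$. Moreover, $y=Tv$, where $v$ stacks the vectors $Y_\nu^*P_\nu\mathbf b_\nu$, and $\|v\|_2\le\sqrt{\alpha\gamma}$.

Put $\beta=(\alpha^\downarrow\gamma^\downarrow)^{1/2}$. The rule $(v_1v_2)^\downarrow(2t)\le v_1^\downarrow(t)v_2^\downarrow(t)$ for scalar functions, together with (12), gives
$$\phi(4t)\lesssim\frac{\beta(t)}{\ell}\int_0^1\frac{\beta(s)}{\max\{s,t\}}\,ds\qquad(0<t<1/4).$$
We now use $\bar\sigma(4x)\ge\bar\sigma(x)/4$, the bound (13), and the fact that $\Gamma(t)/t$ is nonincreasing:
$$\int_0^1\frac{\phi(t)}{\bar\sigma(\ell t)}\,dt\lesssim\iint\frac{t\,\beta(t)\beta(s)}{\Gamma(t)\max\{s,t\}}\,ds\,dt\le\iint\frac{\beta(s)\beta(t)}{\max\{\Gamma(s),\Gamma(t)\}}\,ds\,dt .$$
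The product $\beta(s)\beta(t)$ is at most the average of $\alpha^\downarrow(t)\gamma^\downarrow(s)\sqrt{\Gamma(t)/\Gamma(s)}$ and the same expression with $s$ and $t$ exchanged. Substituting $x=\Gamma(s)/\Gamma(t)$ bounds the last integral by
$$\int_0^1\alpha^\downarrow(t)\,dt\int_0^\infty\frac{dx}{\sqrt x\,\max\{x,1\}}\le16.\qquad∎$$

### 2.4 Polynomials of higher degree

The following lemma carries the estimate of Nazarov and Peller [13] over to numerical ranges. The partition argument in its proof is theirs.

**Lemma 2.4.** *If $\Phi$ is elementary with direction $G$ and $q$ is a polynomial, then $|\Phi(q)|\lesssim\|q\|_K\sum_i\sigma_i(G)/i$.*

*Proof.* Let $\|q\|_K=1$. Let $\Omega$ be the interior of a level curve so close to $K$ that $|q|\le2$ on $\Omega$, and let $\omega$ map $\Omega$ conformally onto the unit disk.

Suppose that $W(B)\subset K$. The Crouzeix–Palencia bound $\|R(B)\|_2\le(1+\sqrt2)\sup_\Omega\|R\|_2$ holds for matrix-valued functions $R$ analytic in $\Omega$ and continuous on $\overline\Omega$ [6, Theorem 2.3]. By Paulsen's similarity theorem [15, Theorem 9.1], it follows that $\omega(B)=SDS^{-1}$ with $\|D\|_2\le1$, $\|S^{-1}\|_2=1$ and $\|S\|_2\le1+\sqrt2$.

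The Hermitian part $N(\zeta)$ of $(\zeta+D)(\zeta-D)^{-1}$ is continuous and positive semidefinite on $|\zeta|=1$, and it has mean $I$. For every polynomial $p$, we have $p(B)=S\big(\int p(\omega^{-1}(\zeta))N(\zeta)\big)S^{-1}$. Let $\|\mathbf x\|_2\le1$, and transport the density $(S^{-1}\mathbf x)^*N(S^{-1}\mathbf x)$ to $\partial\Omega$. This gives a measure $\mu$ without atoms and of mass at most $1$. By the Cauchy–Schwarz inequality,
$$\|p(B)\mathbf x\|_2\le(1+\sqrt2)\|p\|_{L^2(\mu)}.$$

Apply this to $(A_2,\mathbf b)$ and $(A_1^T,\bar{\mathbf c})$, with resulting measures $\mu$ and $\nu$. Extend the two maps $p\mapsto p(B)\mathbf x$ to $L^2$ without increasing their norms. Their tensor product maps $L^2(\mu\otimes\nu)$ boundedly into the matrices with the Frobenius norm, and it does not increase rank. If $f'=q$, it maps the kernel $f[z,w]$ to a matrix $X$ with $\Phi(q)=\operatorname{trace}(XG)$. By von Neumann's trace inequality, it suffices to show that $\sigma_i(X)\lesssim1/i$.

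Divide $\partial\Omega$ into $m$ arcs $I_i$ with $(\mu+\nu)(I_i)\le2/m$. Let $l_i$ be their lengths and pick $z_i\in I_i$. On $I_i\times I_j$, replace $f[z,w]$ by $f[z,z_j]$ if $l_j\le l_i$, and by $f[z_i,w]$ otherwise. The new kernel has rank at most $2m$. We have $|f[z,w]|\le2$ and
$$(z-z_j)\big(f[z,w]-f[z,z_j]\big)=(w-z_j)\big(f[z,w]-f[w,z_j]\big).$$
So for $l_j\le l_i$, the change is at most $4\min\{1,l_j/\operatorname{dist}(z_j,I_i)\}$.

The part of a convex curve inside a disk is no longer than the circumference of the disk. Hence at most $2\pi(r+1)$ arcs with $l_i\ge l_j$ come within distance $rl_j$ of $z_j$. For fixed $j$, the squares of the above bounds therefore have a bounded sum over such $i$. The case $l_j>l_i$ is symmetric.

Consequently, the squared $L^2(\mu\otimes\nu)$ norm of the change is $\lesssim m\cdot m^{-2}$. This gives $\sum_{i>2m}\sigma_i(X)^2\lesssim1/m$, and thus $\sigma_{3m}(X)\lesssim1/m$. Also $\sigma_1(X)\le\|X\|_F\lesssim1$. ∎

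We also need a bound for Abel means of Faber series that is uniform in $K$. It uses the derivative of Grunsky's symmetric function [17],
$$\Theta(w,v)=w\,\partial_w\log\frac{\psi(w)-\psi(v)}{w-v}=H(1/w;\psi(v))-\frac w{w-v}=\sum_{m\ge1}\theta_m(v)w^{-m},$$
where $\theta_m(v)=F_m(\psi(v))-v^m$. This function is analytic for $|w|,|v|>1$ and vanishes when $w$ or $v$ is infinite. For $|w|=|v|$, convexity of the level curve gives $\operatorname{Re}\Theta\ge-1/2$. By the minimum principle in each variable, this holds for all $|w|,|v|>1$. The estimates of Section 2.1 thus apply to $1+2\Theta$ as a function of $1/w$ or of $1/v$. In particular,
$$|\Theta(w,v)|\le\frac1{|v|-1}. \tag{14}$$

**Lemma 2.5.** *For a polynomial $q=\sum a_mF_m$ and $0<t\le1$, the polynomial $q_t=\sum e^{-tm}a_mF_m$ satisfies $\|q_t\|_K\lesssim\|q\|_K$.*

*Proof.* Let $\|q\|_K=1$ and $|v_0|=1$. The bounded harmonic extension of $q\circ\psi$ from the unit circle to its exterior is $\hat q(v)=\sum a_m(\bar v^{-m}+\theta_m(v))$, and $|\hat q|\le1$. We have
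$$q_t(\psi(v_0))-\hat q(e^tv_0)=\sum a_me^{-tm}\big(\theta_m(v_0)-\theta_m(e^tv_0)\big)+\sum a_m(e^{-tm}-1)\,\theta_m(e^tv_0).$$
Write both differences as integrals over $s\in(0,t)$ and apply (4). The modulus is then at most $\int_0^t(J_1+J_2)\,ds$, where

- $J_1$ is the mean of $|v\,\partial_v\Theta(w,v)|$ over $|w|=e^t$, at $v=e^sv_0$;
- $J_2$ is the mean of $|w\,\partial_w\Theta(w,v)|$ over $|w|=e^s$, at $v=e^tv_0$.

By symmetry, $v\,\partial_v\Theta(w,v)=w\,\partial_w[\Theta(v,w)]$. Applying (6) to $w\mapsto1+2\Theta(v,w)$ gives $J_1\le1/(2\sinh t)\le1/(2t)$.

For $J_2$, put $\Xi=w/(w-v)$. Equation (3) and $w\,\partial_w\Xi=\Xi-\Xi^2$ give
$$w\,\partial_w\Theta=\kappa\Theta+(\kappa-1)\Xi-\Theta^2-2\Theta\Xi .$$
On $|w|=e^s$, the $L^2$ norms of $\kappa$ and $\kappa-1$ are $\lesssim s^{-1/2}$, and that of $\Xi$ is $\lesssim(t-s)^{-1/2}$. The function $\Theta$ is analytic in $1/w$, has mean zero, and satisfies $\operatorname{Re}\Theta\ge-1/2$. So the mean of $|\operatorname{Re}\Theta|$ is at most $1$. The mean of $|\Theta|^2$ is twice that of $(\operatorname{Re}\Theta)^2$, hence at most $2/t$ by (14).

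Altogether $J_2\lesssim(s(t-s))^{-1/2}$, and this function has integral $\pi$ over $(0,t)$. Thus $|q_t|\lesssim1$ on $\partial K$, and hence on $K$. ∎

**Lemma 2.6.** *If $N\ge2\ell$ and $J=\lfloor\log_2(N/\ell)\rfloor$, then $\Lambda_N\lesssim\sum_{j=0}^J\sigma_{2^j}$.*

*Proof.* Let $q=\sum a_mF_m\in\Pi_N$ with $\|q\|_K\le1$, and set $t=1/\ell$. By (4), (11) and (9),
$$|\Lambda(q_t)|\le M_1(\lambda,e^{-t})\le6\sigma_1.$$
It remains to bound $\Phi(q-q_t)$ for each of the two elementary functionals that make up $\Lambda$. Split its direction into the part belonging to the $2^J$ largest singular values and a remainder of norm at most $\sigma_{2^J}$.

By Lemmas 2.4 and 2.5, the first part contributes $\lesssim\sum_{i\le2^J}\sigma_i/i\le\sum_{j=0}^J\sigma_{2^j}$.

Let $\tilde\lambda=\sum\tilde\lambda_mu^m$ belong to the remainder. Its contribution is $\int_0^t\sum_ma_m\,m\tilde\lambda_me^{-sm}\,ds$. By the second inequality in (4), with $\rho=e^{-1/N}$, and by (9), its modulus is at most
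$$e\int_0^tM_1(u\tilde\lambda',e^{-s-1/N})\,ds\lesssim\sigma_{2^J}\int_0^{1/\ell}\frac{ds}{s+1/N}\lesssim J\sigma_{2^J}\le\sum_{j=0}^J\sigma_{2^j}.\qquad∎$$

### 2.5 Convergence analysis

Lemmas 2.3 and 2.6 combine into our main upper bound.

**Theorem 2.7.** *Let $K$ be a compact convex set with more than one point, let $W(A)\subset K$, and let $f$ be analytic near $K$. For all $E$, $\mathbf b$ and $k\ge2$,*
$$\|L_f(A,E)\mathbf b-\mathbf x_k\|_2\le C\,\|\mathbf b\|_2\,\mathcal B_k(\sigma,\varepsilon),$$
*where $\mathcal B_k$ is defined in (2) and $C$ is an absolute constant.*

*Proof.* It suffices to bound $\Lambda(f')$. For $i\in\mathbb Z$, let $n_i\ge\ell-1$ be the smallest integer with $\varepsilon_{n_i+1}\le2^{-i}$. Choose $p_i\in\Pi_{n_i}$ with $\|f'-p_i\|_K\le2^{-i}$. The functional $\Lambda$ is continuous by (7) and vanishes on $\Pi_{\ell-1}$. Telescoping therefore gives
$$|\Lambda(f')|\le\sum_i|\Lambda(p_i-p_{i-1})|\le3\sum_{i:\,n_i\ge\ell}2^{-i}\Lambda_{n_i}.$$
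In each term on the right, $2^{-i}<\varepsilon_{n_i}$. Let $\mathcal M$ denote the maximum in (2).

First consider the terms with $n_i=\ell+d_i-1$ and $1\le d_i\le\ell$. Since $\bar\sigma(x)$ is nonincreasing and $x\bar\sigma(x)$ is nondecreasing,
$$\min\{1,sd_i\}\le\frac{\bar\sigma(\ell/d_i)}{\bar\sigma(\ell s)}\le2^iw(s),\qquad w(s)=\frac{\mathcal M}{\bar\sigma(\ell s)}.$$
Summing two geometric series shows that $\sum_{i\in\mathbb Z}2^{-i}\min\{1,2^iw\}^{3/2}\lesssim w$. By Lemma 2.3, these terms contribute $\lesssim\int_0^1w\phi\lesssim\mathcal M$.

For the terms with $n_i\ge2\ell$, we apply Lemma 2.6 and exchange the order of summation. For every $m\ge\ell$, we have $\sum_{i:\,n_i\ge m}2^{-i}\le2\varepsilon_m$. These terms therefore contribute
$$\lesssim\sigma_1\varepsilon_{2\ell}+\sum_{j\ge1}\sigma_{2^j}\varepsilon_{2^j\ell}.$$
Finally, $\sigma_1\varepsilon_{2\ell}\le\mathcal M$, as the choice $d=\ell$ in (2) shows. ∎

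**Corollary 2.8.** *In the setting of Theorem 2.7, let $\|\mathbf b\|_2=1$ and $E\ne0$. Then $\|L_f(A,E)\mathbf b-\mathbf x_k\|_2$ is at most an absolute constant times each of the following:*

1. $\|E\|_2\big(1+\log(\|E\|_F/\|E\|_2)\big)\,\varepsilon_\ell$;
2. $(1-2^{-\alpha})^{-1}\|E\|_2\,M\ell^{-\alpha}$, *if $\alpha>0$ and $\varepsilon_m\le Mm^{-\alpha}$ for all $m\ge\ell$;*
3. $(1-\vartheta)^{-1}\,\dfrac{\sigma_1+\dots+\sigma_\ell}{\ell}\,M\vartheta^\ell$, *if $0<\vartheta<1$ and $\varepsilon_m\le M\vartheta^m$ for all $m\ge\ell$.*

*Proof.* We have $\mathcal B_k\le\sum_{j\ge0}\sigma_{2^j}\varepsilon_{2^j\ell}$ and $\sigma_{2^j}\le\min\{\|E\|_2,2^{-j/2}\|E\|_F\}$. This gives the first two bounds. For the third, use $\bar\sigma(\ell/d)\le d\,\bar\sigma(\ell)$, $\ d\vartheta^{d-1}\le(1-\vartheta)^{-1}$, and
$$\sum_{j\ge1}\sigma_{2^j}\vartheta^{2^j\ell}\le\ell\,\bar\sigma(\ell)\frac{\vartheta^{2\ell}}{1-\vartheta^\ell}\le\frac{\bar\sigma(\ell)\,\vartheta^\ell}{1-\vartheta}.\qquad∎$$

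## 3 Worst-case examples

We now show that neither term in (2) can be improved, even if $\mathbf x_k$ is replaced by the best vector in $\operatorname{span}U$.

**Theorem 3.1.** *Let $K$ be a compact convex set with more than one point, and let $k\ge2$. Let $(s_i)_{i\ge1}$ and $(\eta_m)_{m\ge\ell}$ be nonincreasing nonnegative sequences. Let $\mathcal W$ be the supremum of*
$$\operatorname{dist}\big(L_f(A,E)\mathbf b,\ \operatorname{span}U\big)$$
*over all dimensions, all $A$ with $W(A)\subset K$, all $E$ with $\sigma_i\le s_i$ for $i\ge1$, all unit vectors $\mathbf b$, and all polynomials $f$ with $\varepsilon_m\le\eta_m$ for $m\ge\ell$. Then $\mathcal W\ge c\,\mathcal B_k(s,\eta)$ with an absolute constant $c>0$.*

Since $\mathcal B_k$ is monotone in both sequences, Theorems 2.7 and 3.1 determine the worst-case error up to absolute constants. If $K$ is a real interval, all the matrices $A$ involved are Hermitian.

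The proof occupies the next two subsections. In each, we construct a functional $\Psi(f')=\mathbf c^*L_f(A,E)\mathbf b$ that vanishes on $\Pi_{\ell-1}$. Then $\mathbf c\perp\operatorname{span}U$, so the distance in the theorem is at least $|\Psi(f')|/\|\mathbf c\|_2$.

### 3.1 The maximum: shifted windows

Fix $1\le d\le\ell$ and put
$$a=\lceil d/2\rceil,\qquad r=\lceil\ell/d\rceil,\qquad L=\ell+2a-2\le\ell+d-1.$$
In $L^2$ of the unit circle, consider the unit vectors $\chi_j=a^{-1/2}(w^j+\dots+w^{j+a-1})$. Let $A$ be the compression of multiplication by $\psi$ to the span of the functions $\psi^m\chi_j$, $0\le m,j\le L$. Then $W(A)\subset K$, and $F_m(A)\chi_j=F_m(\psi)\chi_j$ for $m,j\le L$.

The function $F_m(\psi(w))-w^m$ contains only negative powers of $w$. Hence, for $0\le i,j,m\le L$,
$$\langle F_m(A)\chi_i,\chi_j\rangle=(1-|m-j+i|/a)_+\qquad\text{if } j-i\ge a-1. \tag{15}$$
We choose
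$$\mathbf b=\chi_0,\qquad \mathbf c=\chi_L,\qquad E=\sum_{i=1}^rs_i\,\chi_{ia-1}\chi_{ia-1}^*.$$
The vectors $\chi_{ia-1}$ are orthonormal, so $E$ is admissible. Because $(r-1)a\le\ell$, formula (15) applies to both factors in each term of the function $h$ associated with $\Psi$. This gives
$$h(u)=(s_1+\dots+s_r)\,u^L\Big(\sum_{|j|<a}(1-|j|/a)u^j\Big)^2+O(u^{L+1}).$$
In particular, $h=O(u^\ell)$. By (8), also $\lambda=O(u^\ell)$, which means that $\Psi$ vanishes on $\Pi_{\ell-1}$. Moreover,
$$h_L=(s_1+\dots+s_r)\frac{2a^2+1}{3a}\ge\frac\ell3\,\bar s(\ell/d).$$
On the other hand, (8) gives
$$|h_L|\le\big(L+1+2(L-\ell)\big)\max_{m\le L}|\lambda_m|\le4\ell\max_{m\le L}|\lambda_m|.$$
Thus $|\Psi(F_m)|\ge\bar s(\ell/d)/12$ for some $m\le\ell+d-1$. Since $\|F_m\|_K\le2$, the choice $f'=\eta_{\ell+d-1}F_m/2$ is admissible. We conclude that
$$\mathcal W\ge\tfrac1{24}\,\bar s(\ell/d)\,\eta_{\ell+d-1}. \tag{16}$$

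### 3.2 The sum: a Cantor spectrum

Replacing $A$, $K$ and $f$ by $\alpha A$, $\alpha K$ and $\alpha f(\cdot/\alpha)$ with $\alpha>0$ changes nothing in Theorem 3.1. We may therefore assume $\operatorname{cap}K=1$, so that $1\le\operatorname{diam}K\le4$.

**A base point.** By the maximum principle, there are points $w_n$ with $|w_n|\downarrow1$ and $|\psi'(w_n)|\ge1$. We may assume that $\psi(w_n)\to z_0\in\partial K$. Passing to the limit in (14) gives $|\psi(v)-z_0|\ge(|v|-1)/2$ for all $|v|>1$. The Bernstein–Walsh inequality then yields
$$|p(z)|\le e^2\|p\|_K\qquad(p\in\Pi_\ell,\ |z-z_0|\le1/\ell). \tag{17}$$

**The matrices.** Let $\vartheta\le1/16$ be an absolute constant to be fixed below, put $\delta_j=\vartheta^j/(8\ell)$, and let $M\ge1$. We assign points of $\partial K$ to binary words, starting with $z_0$ for the empty word. If $x$ has length $j$, then $x0$ receives the same point as $x$, and $x1$ receives a point of $\partial K$ at distance $\delta_j$ from it. Such a point exists because $\partial K$ is connected.

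From now on, $x$ and $y$ are words of length $M$, with points $z_x$ and $z_y$. All these points lie within $1/(4\ell)$ of $z_0$. We say that $x$ and $y$ *split at $j$* if they have exactly $j$ initial letters in common. In that case, $\delta_j/2\le|z_x-z_y|\le2\delta_j$.

Let $\mathbb E_j$ be the orthogonal projector, of rank $2^j$, that averages over words with the same first $j$ letters. With $t_j=s_{2^{j+2}}/2$, set
$$A_0=\operatorname{diag}(z_x),\qquad E_0=\sum_{j=0}^{M-1}(-1)^jt_j(2\mathbb E_j-\mathbb E_{j+1}),\qquad \mathbf b_0=2^{-M/2}\mathbf 1 .$$
On the range of $\mathbb E_{i+1}-\mathbb E_i$, the matrix $E_0$ is multiplication by $-(-1)^it_i+\sum_{j>i}(-1)^jt_j$. This number has modulus at most $2t_i$. The eigenvalue belonging to $\mathbf 1$ has modulus at most $t_0$. It follows that $\sigma_i(E_0)\le s_{i+1}$ for all $i$.

The $(x,y)$ entry of $2\mathbb E_j-\mathbb E_{j+1}$ is $2^{j+1-M}$ if $x$ and $y$ split at $j$, and zero otherwise. Therefore
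$$\Psi_0(f'):=\mathbf b_0^*L_f(A_0,E_0)\mathbf b_0=\sum_{j=0}^{M-1}(-1)^jt_j\,m_j(f'),$$
where $m_j(f')$ is the average of $f[z_x,z_y]$ over all pairs that split at $j$.

Suppose that $|q|\le\Delta$ and $|q'|\le\Delta/\delta_J$ on the convex hull of the points $z_x$. For $j\ge J$, the number $m_j(q)$ then differs from the average of the values $q(z_x)$ by at most $2\Delta\vartheta^{j-J}$. The alternating series estimate gives
$$\Big|\sum_{j\ge J}(-1)^jt_jm_j(q)\Big|\lesssim s_1\Delta. \tag{18}$$

**Removing the low degrees.** Let $p\in\Pi_\ell$ and $\tilde p=p[\cdot,z_0]$. Apply (17) to $\tilde p$, and Cauchy's estimates to $p-p(z_0)=(z-z_0)\tilde p$. This gives $|p'|\lesssim\|\tilde p\|_K$ and $|p''|\lesssim\ell\|\tilde p\|_K$ for $|z-z_0|\le1/(4\ell)$. By (18) with $J=0$, we get $|\Psi_0(p')|\lesssim s_1\|\tilde p\|_K$.

The Hahn–Banach theorem in the finite-dimensional space $\Pi_{\ell-1}$ now provides finitely many $\zeta_1,\dots,\zeta_r\in K$ and coefficients $\mu_i$ such that
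$$\Psi_0(p')=s_1\sum_i\mu_i\,p[\zeta_i,z_0]\quad(p\in\Pi_\ell),\qquad\sum_i|\mu_i|\lesssim1 .$$
Choose $\mathbf y,\mathbf c_1\in\mathbb C^{r+1}$ with last entry zero, $\|\mathbf y\|_2\le1$, $\|\mathbf c_1\|_2\lesssim1$ and $\overline{(\mathbf c_1)_i}\,y_i=-\mu_i$. Set
$$A=A_0\oplus\operatorname{diag}(\zeta_1,\dots,\zeta_r,z_0),\quad E=E_0\oplus s_1\mathbf y\mathbf e_{r+1}^*,\quad \mathbf b=\mathbf b_0\oplus\mathbf e_{r+1},\quad \mathbf c=\mathbf b_0\oplus\mathbf c_1 .$$
Then $\sigma_i(E)\le s_i$ and $\|\mathbf b\|_2\|\mathbf c\|_2\lesssim1$. The associated functional $\Psi$ vanishes on $\Pi_{\ell-1}$, and
$$|\Psi(q)-\Psi_0(q)|\lesssim s_1\|q\|_K. \tag{19}$$

**Functions that alternate between scales.** Let $\nu_x$ be a unit outer normal of a supporting line of $K$ at $z_x$. For $1\le J\le M$, define
$$\omega_J(z)=2^{-M}\delta_0^{1/2}\sum_x\big(\delta_J+\bar\nu_x(z_x-z)\big)^{-1/2},\qquad g_J=\omega_J^{\,i\tau},$$
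where $\tau=\pi/\log\beta$ and $\beta=1/(2\sqrt\vartheta)$. On the open $\delta_J$-neighborhood of $K$, each summand is analytic and has argument in $(-\pi/4,\pi/4)$. So $g_J$ is analytic there, and $|g_J|<3$ provided that $\tau\le1$.

Let $x$ and $y$ split at $j<J$, and put $X(t)=\beta^{-j}|\omega_J(tz_x+(1-t)z_y)|$ for $0\le t\le1$. The following estimates have constants independent of $\vartheta$.

- The words that share at least $j$ initial letters with $x$ make up a fraction $2^{-j}$ of all words. Their points lie within $4\delta_j$ of every point of the segment. The summands lie in a common sector, so $X\gtrsim1$.
- Each of these words satisfies $\int_0^1|z_{x'}-tz_x-(1-t)z_y|^{-1/2}dt\lesssim\delta_j^{-1/2}$. The words that split from $x$ at $i<j$ make up a fraction $2^{-i-1}$, and their points have distance at least $\delta_i/4$ from the segment. Thus $\int_0^1X\lesssim1+\sum_{i<j}\beta^{i-j}\lesssim1$.

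Together, these estimates give $\int_0^1|\log X|\lesssim1$. On the segment,
$$g_J=(-1)^j\exp(i\tau\log X-\tau\arg\omega_J).$$
Hence $|m_j(g_J)-(-1)^j|\lesssim\tau$. We fix $\vartheta$ so small that $\tau\le1$ and
$$|m_j(g_J)-(-1)^j|\le1/4\qquad(j<J). \tag{20}$$

**Passing to polynomials.** In this paragraph only, $\psi$, $F_m$ and $a_m$ refer to the closed $\delta_J/2$-neighborhood $K'$ of $K$ and to the function $g_J$. Integrating $\operatorname{Re}\kappa\ge1/Q_\rho$ along rays gives $|\psi'|\le4\operatorname{cap}K'\lesssim1$. So $g_J$ is analytic and bounded by $3$ on and inside the level curve for $R=1+c_0\delta_J$, where $c_0>0$ is absolute.

On the unit circle, consider the kernel
$$\frac{w^N-R^{-N}}{R^N-R^{-N}}\sum_{m\in\mathbb Z}R^{-|m|}w^m .$$
Its $L^1$ norm is at most $1/(R^N-1)$. Its Fourier coefficients vanish for $m\le0$ and equal $R^{-m}$ for $m\ge N$. Its convolution with $g_J(\psi(Rw))$ is therefore a series $\sum_{m\ge1}y_mw^m$ with $y_m=a_m$ for $m\ge N$, and this series is bounded by $3/(R^N-1)$.

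For $z\in K'$, the Herglotz representation gives a probability measure $\mu_z$ on the circle with $F_m(z)=2\int w^m\,d\mu_z$ for $m\ge1$. Hence $q_J=g_J-\sum y_mF_m$ belongs to $\Pi_{N-1}$ and satisfies
$$\|g_J-q_J\|_{K'}\le\frac{6}{R^N-1}.$$
This is at most $1/4$ for some $N\lesssim1/\delta_J$. There is thus an absolute integer $\gamma\ge1$ such that $\deg q_J\le N_J:=2^{\gamma J}\ell$. Moreover, $|q_J|\le4$ on $K'$, and hence $|q_J'|\le8/\delta_J$ on $K$.

**Conclusion.** By (20), $\operatorname{Re}(-1)^jm_j(q_J)\ge1/2$ for $j<J$. Combining this with (18) and (19) gives $|\Psi(q_J)|\ge\frac12\sum_{j<J}t_j-Cs_1$. After scaling, we obtain polynomials $p_J\in\Pi_{N_J}$ with $\|p_J\|_K\le1$ and
$$\Psi(p_J)\ge\frac1{16}\sum_{j=1}^Js_{2^j}-C's_1 .$$
Put $\xi_J=\eta_{N_J}$ for $1\le J\le M$ and $\xi_{M+1}=0$, and choose
$$f'=\sum_{J=1}^M(\xi_J-\xi_{J+1})\,p_J .$$
Discarding the terms with $N_J<m$ shows that $\varepsilon_m\le\eta_m$, so $f$ is admissible. Also,
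$$\Psi(f')\ge\frac1{16}\sum_{j=1}^Ms_{2^j}\,\eta_{N_j}-C's_1\eta_{2\ell}.$$
By (16) with $d=\ell$, we have $s_1\eta_{2\ell}\le24\,\mathcal W$. Normalizing $\mathbf b$ and $\mathbf c$ and letting $M\to\infty$ therefore gives $\sum_{j\ge1}s_{2^j}\eta_{N_j}\lesssim\mathcal W$. Finally, by monotonicity,
$$\sum_{j\ge1}s_{2^j}\eta_{2^j\ell}\le\gamma\,s_1\eta_{2\ell}+\gamma\sum_{j\ge1}s_{2^j}\eta_{N_j}\lesssim\mathcal W .$$
Together with (16), this proves Theorem 3.1. ∎
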